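# Exact Average Consensus of Networked Agents with Noisy Measurements: Optimal Linear Protocols and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast $n$ agents on a fixed strongly connected digraph $G$ can drive their states to the exact initial average when they observe only noisy measurements of their neighbors' states. The initial states and the link noises are independent and centered, with variances $\rho^2$ and $Q$, and protocols may depend on $G$. Let $J_t$ be the mean square error per agent. Over all linear protocols, with arbitrary memory and time-varying coefficients, the minimum of $\limsup_t\sqrt t\,J_t$ equals $\rho\sqrt{2Q}\,\Gamma(G)n^{-3/2}$, where $\Gamma(G)$ is a transport cost given by a convex program. The lower bound follows from a trade-off between variance and accumulated bias that every linear protocol obeys. For Gaussian initial states and noises, nonlinear protocols achieve a better exponent: the infimum of $\limsup_t tJ_t$ over all protocols lies between $(n-1)Q/(nd)$ and $300Q$, where $d$ is the largest out-degree. In the same Gaussian setting, the trade-off shows that agents who always hold their conditional expectation of the average have an error of exact order $t^{-1/3}$.

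**Key words.** multiagent systems, average consensus, measurement noise, stochastic approximation, convergence rate, lower bounds, decentralized control

**AMS subject classifications.** 93E03, 93E20, 93A14, 94A15

## 1. Introduction

Averaging is a basic coordination task: each agent starts from a number, and all agents should move to the mean of these numbers. In many systems the state is the only thing an agent can show to the others. It may be a position, a clock offset, or the current iterate of an optimization method, and it is observed with error.

Huang and Manton [11] showed that an averaging rule with a decreasing step size reaches consensus in this setting. Their analysis centers on a trade-off, since a small step attenuates the noise but also weakens the attraction between the agents. The common limit is a random variable, which misses the initial average even on symmetric networks [11, section 4].

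The method was later extended to random and switching networks [10, 12, 14], and Kar and Moura [12] described how its step size trades the accuracy of the limit against speed. Asymptotic normality for recursions of this type is studied in [9, 18]. With independent link noises, however, the fluctuations are centered at the random limit.

The error of the limit can be reduced by feeding the initial values back into the recursion; see [17] and the survey [5]. This is the quadratic case of decentralized gradient descent with two step sizes. For that method, the bound on the mean square error was improved from $O(t^{-1/2+\epsilon})$ in [19] to $O(t^{-1/2})$ by Reisizadeh, Touri, and Mohajer [20]. Faster convergence is possible when a separate channel carries arbitrary messages [4], and information-theoretic bounds for that setting are given in [1].

Without a separate channel, the states have to carry information and converge at the same time. To our knowledge, it has not been determined whether the rate $t^{-1/2}$ is a limitation of particular recursions, of linear protocols, or of the problem itself. We answer this question for a fixed strongly connected digraph $G$, with independent centered initial states of variance $\rho^2$ and link noises of variance $Q$. Let $J_t$ be the mean square distance from the initial average, per agent. Our first main result (Theorem 10) is
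$$
\min_{\text{linear protocols}}\ \limsup_{t\to\infty}\sqrt t\,J_t=\frac{\rho\sqrt{2Q}\,\Gamma(G)}{n^{3/2}} .
$$
The protocols may use unlimited memory and full knowledge of $G$. The number $\Gamma(G)$ is the least cost, in nuclear norm, of a linear flow that equalizes the initial values. It follows that the exponent in [20] is optimal among linear methods that exchange only their iterates. On directed rings and complete digraphs, adding one term to the algorithm of [11] already attains the optimal constant.

Our second main result (Theorem 14) concerns Gaussian initial states and noises. With $d$ the largest out-degree,
$$
\frac{(n-1)Q}{nd}\ \le\ \inf_{\text{all protocols}}\ \limsup_{t\to\infty}tJ_t\ \le\ 300\,Q .
$$
Thus the optimal rate is $1/t$, and on networks of bounded degree its constant is of order $Q$ regardless of the network size. It has been known since Witsenhausen's example [22] that nonlinear strategies can outperform linear ones in decentralized Gaussian problems. Here they double the convergence exponent on every strongly connected network. A related weakness of linear schemes occurs in communication with noisy feedback [13].

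The lower bound for linear protocols comes from splicing together noise-free runs, so that different agents act as if the initial vector were different. This is in the spirit of the cut-and-paste and rectangle arguments of communication complexity [3], which also underlie our lower bound for general protocols. Optimizing the splice gives a convex program, and its dual yields an optimal protocol.

The paper is organized as follows. Section 2 formulates the problem. Section 3 explains the trade-off for two agents, and section 4 analyzes a stochastic approximation algorithm on circulant digraphs. Section 5 solves the linear problem on general digraphs. Section 6 treats nonlinear protocols, section 7 applies the trade-off to Bayesian agents, and section 8 concludes.

## 2. Formulation of the exact consensus problem

Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $\mathcal N=\{1,\dots,n\}$. Write
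$$
\mathcal N_i=\{k:(k,i)\in\mathcal E\},\qquad \mathcal O_k=\{i:(k,i)\in\mathcal E\},\qquad d_k=|\mathcal O_k|,\qquad d=\max_k d_k .
$$
Agent $i$ has state $x_t^i\in\mathbb R$ at time $t=0,1,2,\dots$. As in [11], it obtains the measurements
$$
y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_i. \tag{1}
$$
We write $\theta_i=x_0^i$, $\theta=(\theta_1,\dots,\theta_n)^T$, and $\bar\theta=n^{-1}\sum_i\theta_i$. We use the following assumptions.

**(A1)** The digraph $G$ is strongly connected and $n\ge2$.

**(A2)** The variables $\theta_i$ and $w_t^{ik}$ are mutually independent with zero mean. Each $\theta_i$ has variance $\rho^2>0$, and each $w_t^{ik}$ has variance $Q>0$.

**(A2′)** Condition (A2) holds, and these variables are Gaussian.

**Definition 1** (protocol). *A protocol is a family of Borel functions $f_t^i$ generating square integrable states by*
$$
x_t^i=f_t^i\big(\theta_i,\ (y_s^{ik})_{s<t,\,k\in\mathcal N_i}\big),\qquad t\ge1. \tag{2}
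$$
*It is linear if every $f_t^i$ is linear. Its mean square error is*
$$
J_t=\frac1n\sum_{i\in\mathcal N}E|x_t^i-\bar\theta|^2. \tag{3}
$$

The functions $f_t^i$ may depend on $G$, $\rho$, and $Q$. An agent may keep any internal variables, but the other agents can measure only its state.

**Example 2.** The recursion
$$
x_{t+1}^i=(1-a_t-c_t)x_t^i+\frac{a_t}{|\mathcal N_i|}\sum_{k\in\mathcal N_i}y_t^{ik}+c_t\theta_i \tag{4}
$$
is a linear protocol, and $c_t\equiv0$ gives the algorithm of [11]. More generally, consider a distributed optimization method that forms predetermined linear combinations of past iterates, local gradients, and noisy iterates of neighbors. On the costs $(x-\theta_i)^2/2$, whose sum is minimized at $\bar\theta$, every such method is a linear protocol.

Let $w$ be the array of all noises. For a linear protocol there are deterministic vectors $b_t^k$ and $g_t^k$ such that
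$$
x_t^k-\bar\theta=b_t^k\cdot\theta+g_t^k\cdot w, \tag{5}
$$
where $g_t^k$ involves only times before $t$. This is an algebraic identity, valid for all real values of $\theta$ and $w$. Define the squared bias, the variance, and the accumulated squared bias by
$$
B_t=\frac{\rho^2}{n}\sum_k|b_t^k|^2,\qquad V_t=\frac Qn\sum_k|g_t^k|^2,\qquad F_t=\sum_{s=0}^{t-1}B_s. \tag{6}
$$
Under (A2) we have $J_t=B_t+V_t$.

We write $e_i$ for the coordinate vectors, $1_n=\sum_ie_i$, and $\|\xi\|_2=(E|\xi|^2)^{1/2}$. The positive constants $C$ and $c$, and those implied by $O(\cdot)$, may depend on the model but not on time.

## 3. The trade-off in a two-agent model

The obstruction to fast linear averaging is already visible when two agents measure each other.

**Proposition 3.** *Assume* (A1)–(A2) *with $n=2$. Every linear protocol satisfies*
$$
\sqrt{V_tF_t}\ \ge\ \tfrac14\rho\sqrt Q-\tfrac12\sqrt{QB_t},\qquad t\ge1 .
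$$

*Proof.* Let $m_s^k=b_s^k\cdot(1,-1)^T$. By (5), this is the state of agent $k$ in the noise-free run from $(1,-1)^T$.

Now start from $\theta=(1,0)^T$ and use the noises $w_s^{12}=m_s^2$ and $w_s^{21}=-m_s^1$. By induction on $s$, agent 1 sees exactly what it saw in the noise-free run, and agent 2 sees only zeros. Hence $x_s^1=m_s^1$ and $x_s^2=0$, although the average is now $1/2$.

The squared norm of these noises before time $t$ is at most $4F_t/\rho^2$. Therefore (5) gives
$$
\tfrac12\le|b_t^j|+2|g_t^j|\sqrt{F_t}/\rho
$$
for $j=2$. Exchanging the roles of the agents gives it for $j=1$. Average over $j$ and use the Cauchy–Schwarz inequality. ∎

If the noise-free runs converge quickly, a noise sequence of small energy hides the true average from both agents. The next lemma converts this trade-off into a rate.

**Lemma 4.** *Let $B_t,V_t\ge0$ and $F_t=\sum_{s<t}B_s$. Suppose that for some $K,C>0$,*
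$$
\sqrt{V_tF_t}\ge\sqrt K-C\sqrt{B_t},\qquad t\ge1. \tag{7}
$$
*Then $\limsup_{t\to\infty}\sqrt t\,(B_t+V_t)\ge\sqrt{2K}$.*

*Proof.* See the appendix. ∎

For two agents we obtain $\limsup_t\sqrt t\,J_t\ge\rho\sqrt{Q/8}$. The next section shows that (4) attains this value.

## 4. Stochastic approximation on circulant digraphs

In this section we add a symmetry assumption.

**(A3)** The digraph is circulant: $(k,i)\in\mathcal E$ implies $(k+1,i+1)\in\mathcal E$, with indices taken modulo $n$.

Then $|\mathcal N_i|=d$ for all $i$. Let $W_{ik}=1/d$ for $k\in\mathcal N_i$, and $W_{ik}=0$ otherwise. Under (A1), $W$ is irreducible and stochastic. So $I-W$ has a simple eigenvalue $0$, and its other eigenvalues $\lambda_2,\dots,\lambda_n$ have positive real parts. Put $\Lambda=\sum_{j\ge2}|\lambda_j|^{-2}$.

The step size exponents below are those of [20]. We need the exact asymptotic constant.

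**Theorem 5.** *Assume* (A1)–(A3). *In* (4) *take*
$$
a_t=\frac{\alpha}{(t+1)^{3/4}},\qquad c_t=\frac1{2(t+1)},\qquad \alpha=\Big(\frac{\rho^2\Lambda d}{8Q}\Big)^{1/4}.
$$
*Then*
$$
\lim_{t\to\infty}\sqrt t\,J_t=\frac\rho n\sqrt{\frac{2Q\Lambda}{d}}. \tag{8}
$$

*Proof.* The unitary Fourier matrix diagonalizes $W$, so we treat the modes separately.

The difference between the centroid $n^{-1}\sum_ix_t^i$ and $\bar\theta$ has a second moment $v_t$ satisfying $v_0=0$ and
$$
v_{t+1}=(1-c_t)^2v_t+a_t^2Q/(nd).
$$
Since $t\prod_{s<t}(1-c_s)^2$ has a positive limit, summation gives $v_t\sim2\alpha^2Q/(nd\sqrt t)$.

Now fix $\lambda=\lambda_j$ with $j\ge2$. The corresponding Fourier coefficient of the state vector is $p_t\theta_\lambda+\xi_t$. Here $\theta_\lambda$ is the coefficient of $\theta$, so $E|\theta_\lambda|^2=\rho^2$, and $\xi_t$ is a linear form in $w$. We have
$$
p_{t+1}=(1-c_t-a_t\lambda)p_t+c_t,\qquad E|\xi_{t+1}|^2=|1-c_t-a_t\lambda|^2E|\xi_t|^2+a_t^2Q/d .
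$$
For some $\delta>0$ and all large $t$, $|1-c_t-a_t\lambda|\le1-\delta t^{-3/4}$.

A nonnegative sequence that eventually satisfies $u_{t+1}\le(1-\delta t^{-3/4})u_t+Ct^{-3/4-q}$ is $O(t^{-q})$, because a large multiple of $t^{-q}$ eventually satisfies the reverse inequality. This gives $E|\xi_t|^2=O(t^{-3/4})$. Also, $r_t=p_t-c_t/(a_t\lambda)$ satisfies
$$
r_{t+1}=(1-c_t-a_t\lambda)r_t+O(t^{-5/4}),
$$
so $r_t=O(t^{-1/2})$. Hence $|p_t|^2\sim(4\alpha^2|\lambda|^2\sqrt t)^{-1}$.

By Parseval's identity,
$$
\sqrt t\,J_t\to\frac{2\alpha^2Q}{nd}+\frac{\rho^2\Lambda}{4n\alpha^2},
$$
which equals the right-hand side of (8) for the stated $\alpha$. ∎

## 5. Linear protocols on strongly connected digraphs

### 5.1. The transport cost of a digraph

Let $H=\{v\in\mathbb R^n:1_n\cdot v=0\}$. For $z=(z_1,\dots,z_n)\in H^n$, let $D_kz$ be the $d_k\times n$ matrix with rows $z_k-z_i$, $i\in\mathcal O_k$. We write $\|\cdot\|_{\rm op}$ for the largest singular value of a matrix and $\|\cdot\|_*$ for the sum of its singular values.

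**Definition 6.** *The transport cost of $G$ is*
$$
\Gamma=\Gamma(G)=\max\Big\{\sum_i e_i\cdot z_i:\ z\in H^n,\ \|D_kz\|_{\rm op}\le1\text{ for all }k\Big\}. \tag{9}
$$

Adding one vector of $H$ to all the $z_i$ changes neither the objective nor the constraints, so we may take $z_1=0$. Under (A1) the feasible set is then a compact neighborhood of the origin. Hence the maximum is attained and $0<\Gamma<\infty$.

A *flow* is a family of vectors $\varphi_{ki}\in H$, $(k,i)\in\mathcal E$, such that
$$
\sum_{j\in\mathcal O_i}\varphi_{ij}-\sum_{k\in\mathcal N_i}\varphi_{ki}=e_i-\frac1n1_n,\qquad i\in\mathcal N. \tag{10}
$$
If the amount $\varphi_{ki}\cdot\theta$ is moved along each edge $(k,i)$, then every agent is left with $\bar\theta$. Let $\Phi_k$ be the matrix with rows $\varphi_{ki}$, $i\in\mathcal O_k$.

**Lemma 7.** *Under* (A1), *$\Gamma$ is the minimum of $\sum_k\|\Phi_k\|_*$ over all flows.*

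*Proof.* Give $H^{\mathcal E}$ the norm $\max_k\|\Phi_k\|_{\rm op}$. Its dual norm is $\sum_k\|\Phi_k\|_*$.

On the subspace of families $(D_kz)_{k\in\mathcal N}$, consider the functional $(D_kz)_k\mapsto\sum_ie_i\cdot z_i$. It is well defined, since $D_kz=0$ for all $k$ forces the $z_i$ to be equal. Its norm is $\Gamma$.

Summation by parts shows that (10) is equivalent to
$$
\sum_{(k,i)\in\mathcal E}\varphi_{ki}\cdot(z_k-z_i)=\sum_ie_i\cdot z_i\qquad\text{for all }z\in H^n .
$$
So the flows are exactly the extensions of this functional to $H^{\mathcal E}$. The Hahn–Banach theorem completes the proof. ∎

### 5.2. The trade-off between variance and accumulated bias

Define
$$
K=\frac{\rho^2Q\,\Gamma^2}{n^3},\qquad c_*(G)=\sqrt{2K}=\frac{\rho\sqrt{2Q}\,\Gamma}{n^{3/2}}. \tag{11}
$$

**Theorem 8.** *Assume* (A1)–(A2). *There is a constant $C_G$, depending only on $G$, such that every linear protocol satisfies*
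$$
\frac\Gamma n\le C_G|b_t^j|+|g_t^j|\Big(\sum_{s<t}\sum_k|b_s^k|^2\Big)^{1/2},\qquad j\in\mathcal N,\ t\ge1. \tag{12}
$$
*Consequently,* (7) *holds with $K$ given by* (11).

*Proof.* Let $z$ attain the maximum in (9). Since $z_i\in H$, the state of agent $k$ at time $s$ in the noise-free run from $z_i$ is $b_s^k\cdot z_i$.

Run the protocol with the initial vector $\theta^*$ and the noises $h$ given by
$$
\theta_i^*=e_i\cdot z_i,\qquad h_s^{ik}=b_s^k\cdot(z_i-z_k).
$$
We claim that in this run
$$
x_s^i=b_s^i\cdot z_i\qquad\text{for all }i\text{ and }s. \tag{13}
$$
This holds at $s=0$ because $b_0^i=e_i-1_n/n$. If it holds up to time $s$, then for $r\le s$ and $k\in\mathcal N_i$,
$$
y_r^{ik}=b_r^k\cdot z_k+h_r^{ik}=b_r^k\cdot z_i .
$$
So agent $i$ has the same initial value and the same measurements as in the noise-free run from $z_i$. By (2) it has the same next state, which proves (13).

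The average of $\theta^*$ is $\Gamma/n$. Comparing (13) with (5) gives
$$
\frac\Gamma n=b_t^j\cdot(z_j-\theta^*)-g_t^j\cdot h .
$$
Moreover,
$$
\sum_{i\in\mathcal O_k}|h_s^{ik}|^2=|(D_kz)\,b_s^k|^2\le|b_s^k|^2 .
$$
This proves (12) with $C_G=\max_j|z_j-\theta^*|$.

Averaging (12) over $j$ and using the Cauchy–Schwarz inequality, we get
$$
\frac\Gamma n\le\frac{C_G}{\rho}\sqrt{B_t}+\frac1\rho\sqrt{\frac{nV_tF_t}{Q}}, \tag{14}
$$
which is (7). ∎

The theorem also applies to protocols with a random limit, such as the algorithm of [11] on a circulant digraph.

**Corollary 9.** *Assume* (A1)–(A2). *Suppose that a linear protocol has $\sum_tB_t<\infty$ and that all its states converge in mean square to $x^*$. Then*
$$
E|x^*-\bar\theta|^2\cdot\sum_{t\ge0}B_t\ \ge\ K .
$$
*In particular, $x^*$ is not almost surely equal to $\bar\theta$.*

*Proof.* We have $B_t\to0$, and therefore $V_t=J_t-B_t\to E|x^*-\bar\theta|^2$. Let $t\to\infty$ in (7). ∎

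### 5.3. The optimal linear protocol

**Theorem 10.** *Assume* (A1)–(A2).

(i) *Every linear protocol satisfies $\limsup_{t\to\infty}\sqrt t\,J_t\ge c_*(G)$.*

(ii) *There is a linear protocol for which $\lim_{t\to\infty}\sqrt t\,J_t=c_*(G)$ and $x_t^i\to\bar\theta$ almost surely for all $i$.*

*Proof.* Part (i) follows from Theorem 8 and Lemma 4.

For (ii), each agent holds an estimate of $\bar\theta$ and oscillates slightly around it. The main oscillation carries an optimal flow, and all other communication is of lower order.

Take a flow attaining the minimum in Lemma 7. The singular value decomposition of $\Phi_k$ gives
$$
\varphi_{ki}=\sum_l\sigma_{kl}\,p_{kl}(i)\,q_{kl},\qquad \sigma_{kl}>0,\qquad \sum_{i\in\mathcal O_k}p_{kl}(i)^2=1,\qquad \sum_{k,l}\sigma_{kl}=\Gamma .
$$
For each $k$, the vectors $q_{kl}\in H$ are orthonormal, so there are fewer than $n$ of them.

*Step 1. Channels and flooding.* Fix a power of two $L\ge1+3n+|\mathcal E|$. Let $\chi_0\equiv1,\chi_1,\dots,\chi_{L-1}$ be the rows of an $L\times L$ Hadamard matrix, extended periodically in time.

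Suppose that $x_t^k=\sum_au_a\chi_a(t)$ on a time interval $I$ whose length is a multiple of $L$. We then say that agent $k$ *places* $u_a$ on channel $a$. Each $i\in\mathcal O_k$ obtains the *reading*
$$
\frac1{|I|}\sum_{t\in I}\chi_a(t)y_t^{ik}=u_a+\frac1{|I|}\sum_{t\in I}\chi_a(t)w_t^{ik}.
$$
The reading error has variance $Q/|I|$. Errors for different edges, different channels, or disjoint intervals are uncorrelated.

Divide time into epochs $[T_m,T_{m+1})$, $m\ge1$, where $T_1=1$ and $\ell_m=T_{m+1}-T_m=nLm^6$. Each epoch consists of $n$ phases of equal length. Note that $T_m$ is of order $m^7$ and $T_{m+1}/T_m\to1$.

A number $\xi$, known to one agent at the start of epoch $m$, is *flooded with gain $\gamma$* on a reserved channel as follows. In phase $r$, the agents at distance $r-1$ from the origin place $\gamma$ times their copy of $\xi$ on that channel. Each agent at distance $r$ reads one fixed neighbor at distance $r-1$ and divides by $\gamma$.

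At the end of the epoch, every agent has a copy that differs from $\xi$ by a linear form in $w$ of $L^2$ norm $O(\gamma^{-1}m^{-3})$. The amounts placed on the channel have norm $O(\gamma\|\xi\|_2+m^{-3})$.

*Step 2. The protocol.* At the start of epoch $m$, agent $k$ has an estimate $\eta_m^k$ of $\bar\theta$, an estimate $\hat\theta_m^k$ of the vector $\theta$, and, for $m\ge2$, a number $\mu_m^k$. Initially $\eta_1^k=\eta_2^k=0$ and $\hat\theta_1^k=0$. Put
$$
\kappa=\frac1\rho\sqrt{\frac Q{2n}},\qquad \varepsilon_m^2=\frac{\kappa}{\sqrt{T_m}},\qquad P_m=\sum_{r\le m}\ell_r\varepsilon_r^2\sim2\kappa\sqrt{T_m}.
$$
During epoch $m$ the agents do the following, on separate channels.

(a) Agent $k$ places $\eta_m^k$ on channel $0$ throughout the epoch. Let $\tilde\eta_m^{ik}$ be the reading of $i\in\mathcal O_k$.

(b) Each $\theta_k$ is flooded with gain $m^{-2}$. The copies held by agent $i$ form $\hat\theta_{m+1}^i$.

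(c) For each $l$, agent $k$ places $\varepsilon_m\sqrt{\sigma_{kl}}\;q_{kl}\cdot\hat\theta_m^k$ on one channel throughout the epoch. Let $R_{kl,m}^i$ be the reading of $i\in\mathcal O_k$.

(d) If $m\ge2$, the numbers $\mu_m^k-\eta_{m-1}^k$, $k\in\mathcal N$, and $\tilde\eta_{m-1}^{ik}-\eta_{m-1}^i$, $(k,i)\in\mathcal E$, are flooded with gain $m^{-1}$.

At the end of the epoch, agent $k$ knows
$$
\zeta_{kl,m}=P_m^{-1}\sum_{r\le m}\ell_r\varepsilon_r^2\;q_{kl}\cdot\hat\theta_r^k ,
$$
and each $i\in\mathcal O_k$ knows
$$
\frac1{P_m\sqrt{\sigma_{kl}}}\sum_{r\le m}\ell_r\varepsilon_rR_{kl,r}^i=\zeta_{kl,m}+\nu_{kl,m}^i .
$$
For fixed $m$, the errors $\nu_{kl,m}^i$ are uncorrelated linear forms in $w$, with variances $Q/(\sigma_{kl}P_m)$. Agent $i$ sets
$$
\mu_{m+1}^i=\theta_i-\sum_{j\in\mathcal O_i}\sum_l\sigma_{il}p_{il}(j)\zeta_{il,m}+\sum_{k\in\mathcal N_i}\sum_l\sigma_{kl}p_{kl}(i)\big(\zeta_{kl,m}+\nu_{kl,m}^i\big). \tag{15}
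$$

It remains to define $\eta_{m+1}^i$ for $m\ge2$. Fix a directed path $\pi_{ki}$ from $k$ to $i$, empty if $k=i$. The mean $\bar\mu_m=n^{-1}\sum_k\mu_m^k$ satisfies
$$
\bar\mu_m=\eta_{m-1}^i+\frac1n\sum_k\Big[(\mu_m^k-\eta_{m-1}^k)+\sum_{(a,b)\in\pi_{ki}}(\eta_{m-1}^a-\eta_{m-1}^b)\Big]. \tag{16}
$$
Agent $i$ computes $\eta_{m+1}^i$ from the right-hand side of (16), replacing each difference by its copy of the corresponding number in (d). All these operations are linear and causal.

*Step 3. Accuracy of the estimates.* When (15) is summed over $i$, the terms containing $\zeta$ cancel exactly. So $\bar\mu_{m+1}-\bar\theta$ is a linear form in $w$, with variance
$$
\frac1{n^2}\sum_{k,l}\sum_{i\in\mathcal O_k}\sigma_{kl}^2\,p_{kl}(i)^2\frac{Q}{\sigma_{kl}P_m}=\frac{Q\Gamma}{n^2P_m}.
$$
By Step 1 and (16), $\eta_{m+1}^i-\bar\mu_m$ is a linear form in $w$ of norm $O(m^{-2})$. Since $m^{-2}=o(T_m^{-1/4})$, we conclude that $\eta_m^i-\bar\theta$ is a linear form in $w$ alone for $m\ge3$, and
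$$
E|\eta_m^i-\bar\theta|^2\sim\frac{Q\Gamma}{2\kappa n^2\sqrt{T_m}}. \tag{17}
$$

*Step 4. Size of the oscillations.* By Step 1, $\|\hat\theta_m^k-\theta\|_2=O(m^{-1})$, and the amounts placed in (b) have norm $O(m^{-2})$.

The weights $\ell_r\varepsilon_r^2$ are of order $r^{5/2}$. Hence
$$
\|\zeta_{kl,m}-q_{kl}\cdot\theta\|_2=O(m^{-1}),\qquad \|\nu_{kl,m}^i\|_2=O(m^{-7/4}).
$$
By (10), the right-hand side of (15) equals $\bar\theta$ when each $\zeta_{kl,m}$ is replaced by $q_{kl}\cdot\theta$ and each $\nu_{kl,m}^i$ by zero. Therefore $\|\mu_m^i-\bar\theta\|_2=O(m^{-1})$. Together with (17), this shows that the numbers flooded in (d) have norm $O(m^{-1})$. The amounts placed in (d) thus have norm $O(m^{-2})$.

It follows that, uniformly for $t$ in epoch $m$,
$$
x_t^k-\bar\theta=(\eta_m^k-\bar\theta)+\varepsilon_m\sum_l\pm\sqrt{\sigma_{kl}}\;q_{kl}\cdot\theta+O(m^{-2})\quad\text{in }L^2,
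$$
with deterministic signs. The first two terms are uncorrelated, and the second has variance $\varepsilon_m^2\rho^2\sum_l\sigma_{kl}$. Hence
$$
\sqrt t\,J_t\to\frac{Q\Gamma}{2\kappa n^2}+\frac{\kappa\rho^2\Gamma}{n}=c_*(G).
$$

Finally, within epoch $m$ the variable $x_t^k$ depends on $t$ only through the phase and through $t$ modulo $L$. So the maximum of $|x_t^k-\bar\theta|^2$ over the epoch has expectation $O(m^{-7/2})$. This is summable in $m$, which gives almost sure convergence. ∎

### 5.4. Examples

Let $\mathcal L=\sum_{(k,i)\in\mathcal E}(e_k-e_i)(e_k-e_i)^T$, let $\mathcal L^+$ be its pseudoinverse, and put $R=\operatorname{tr}\mathcal L^+$.

**Proposition 11.** *Assume* (A1)–(A2).

(i) *If $G$ is vertex transitive, then $nR\le\Gamma^2\le dnR$.*

(ii) *For the directed ring, $c_*(G)=\rho\sqrt{Q(1-n^{-2})/6}$. For the complete digraph, $c_*(G)=\rho\sqrt{2Q}\,(n-1)/n^2$. In both cases the algorithm of Theorem 5 attains $c_*(G)$.*

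*Proof.* (i) The vectors $\varphi_{ki}=\mathcal L^+(e_k-e_i)$ form a flow with $\sum|\varphi_{ki}|^2=R$. By transitivity, each $\Phi_k$ has squared Frobenius norm $R/n$. Its rank is at most $d$, so Lemma 7 gives the upper bound. The vectors $z_i=\sqrt{n/R}\,\mathcal L^+e_i$ satisfy $D_kz=\sqrt{n/R}\,\Phi_k$. They are therefore feasible in (9), with value $\sqrt{nR}$.

(ii) For the directed ring, $d=1$ and
$$
R=\Lambda=\sum_{j=1}^{n-1}\frac1{4\sin^2(\pi j/n)}=\frac{n^2-1}{12}.
$$
The claims follow from (i) and (8).

For the complete digraph, take $z_i=(e_i-1_n/n)/\sqrt n$. Then $(D_kz)(D_kz)^T=(I+1_{n-1}1_{n-1}^T)/n$ has norm one, so $\Gamma\ge(n-1)/\sqrt n$. On the other hand, $d=n-1$ and $\Lambda=(n-1)^3/n^2$, so (8) equals $\rho\sqrt{2Q}(n-1)/n^2$. Theorem 10(i) now forces equality. ∎

On nearest-neighbor tori of fixed dimension $1$, $2$, or at least $3$, the quantity $R$ has order $n^2$, $n\ln n$, or $n$, respectively [2]. So $c_*(G)/(\rho\sqrt Q)$ has order $1$, $\sqrt{(\ln n)/n}$, or $1/\sqrt n$. On the undirected ring $\Lambda$ has order $n^4$, and the algorithm of Theorem 5 loses a factor of order $n$.

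*Remark* (leader following). Suppose that the target is a weighted average $\pi\cdot\theta$ with at least two nonzero weights, say with $\pi_1\ne0$. In the proof of Theorem 8, take $z_1\perp\pi$ with first coordinate one, and $z_i=0$ for $i\ge2$. Then $\pi\cdot\theta^*=\pi_1$, and the same argument gives (7) with some $K>0$. So the exponent $1/2$ cannot be exceeded for this target either.

Leader following is the only exception. There a linear protocol achieves $O(1/t)$: the leader keeps its state, and each follower averages the most recent half of its measurements of its parent in a spanning tree.

## 6. Nonlinear protocols

### 6.1. Smooth protocols

Theorem 10(i) has a counterpart for smooth protocols. We obtain it by linearization, a device used for noise-free lower bounds in [16]. If all $f_t^i$ are continuously differentiable, define the *sensitivity*
$$
S_t=\frac1n\sum_jE\big[\rho^2|\nabla_\theta(x_t^j-\bar\theta)|^2+Q|\nabla_wx_t^j|^2\big].
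$$
For a linear protocol, $S_t=J_t$.

**Theorem 12.** *Assume* (A1)–(A2). *Every continuously differentiable protocol with $S_t<\infty$ for all $t$ satisfies*
$$
\limsup_{t\to\infty}\sqrt t\,S_t\ge c_*(G).
$$
*If, in addition,* (A2′) *holds and the states at time $t$ are polynomials in $(\theta,w)$ of degree at most $p_t$, where $p_t\ge1$, then $\limsup_t p_t\sqrt t\,J_t\ge c_*(G)$.*

*Proof.* Fix a sample point. Consider the linear protocol whose coefficients are the partial derivatives of the $f_t^i$ along the corresponding run. By the chain rule, its vectors in (5) are $b_t^j=\nabla_\theta(x_t^j-\bar\theta)$ and $g_t^j=\nabla_wx_t^j$. So these gradients satisfy (12) at every sample point.

Define $B_t$ and $V_t$ as in (6), with $E|b_t^k|^2$ and $E|g_t^k|^2$ in place of the squared norms. Averaging (12) over $j$, taking expectations, and using the Cauchy–Schwarz inequality gives (14) again. Lemma 4 proves the first assertion.

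For a polynomial $f$ of degree at most $p$ in independent standard normal variables, the Hermite expansion gives $E|\nabla f|^2\le p\,Ef^2$. Hence $S_t\le p_tJ_t$, which proves the second assertion. ∎

Thus a smooth protocol with $J_t=o(t^{-1/2})$ must have derivatives that are large compared with its error. This suggests using small oscillations to transmit digits.

### 6.2. The optimal rate over all protocols

We need an elementary coding lemma.

**Lemma 13.** *Fix $n$ and let $\tau$ be sufficiently large. Let $I$ be the set of integers in $[e^a,e^{a+\tau/(12n)})$, where $a\ge\tau$, and let $M\le2^{4n+1}e^{2\tau/n}$. There are $M$ sequences $\chi\in\{-1,1\}^I$ with the following property. If any one of them is observed as*
$$
\chi_s\sqrt{300/s}+N_s,\qquad s\in I,
$$
*with independent standard normal $N_s$, then minimum distance decoding fails with probability at most $Ce^{-17\tau/(4n)}$. The constant $C$ depends only on $n$.*

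*Proof.* See the appendix. ∎

**Theorem 14.** *Assume* (A1) *and* (A2′).

(i) *Every protocol satisfies*
$$
\liminf_{t\to\infty}\frac1{\ln t}\sum_{s<t}\sum_kd_k\,E|x_s^k-\bar\theta|^2\ge(n-1)Q. \tag{18}
$$
*In particular, $\limsup_ttJ_t\ge(n-1)Q/(nd)$.*

(ii) *There is a protocol with $\limsup_ttJ_t\le300Q$ and, almost surely, $\limsup_tt|x_t^i-\bar\theta|^2\le300Q$ for all $i$.*

*Proof of* (i). Let $U_t$ be the double sum in (18), and let $Y$ be the array of all measurements before time $t$. With $\psi$ the $N(0,Q)$ density, the conditional density of $Y$ given $\theta$ is
$$
\prod_k\Big[\prod_{s<t}\prod_{i\in\mathcal O_k}\psi(y_s^{ik}-x_s^k)\Big].
$$
By (2), the $k$th bracket is a function of $\theta_k$ and $Y$ only. So $\theta_1,\dots,\theta_n$ remain independent given $Y$, and
$$
\Delta:=E\big|\theta-E[\theta\mid Y]\big|^2=n^2\,E\big|\bar\theta-E[\bar\theta\mid Y]\big|^2 .
$$
The mean of the $t$ measurements on one fixed edge estimates $\bar\theta$ with mean square error at most $2(U_t+Q)/t$. Hence
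$$
\Delta\le2n^2(U_t+Q)/t. \tag{19}
$$

Let $\theta'$ be the orthogonal projection of $\theta$ on $H$. It is Gaussian of dimension $n-1$, has covariance $\rho^2I$ on $H$, and is independent of $\bar\theta$. It can be estimated from $Y$ with mean square error at most $\Delta$. The Gaussian rate distortion bound [6, Chapter 10] therefore gives, for the mutual information,
$$
I(\theta';Y\mid\bar\theta)\ge I(\theta';Y)\ge\frac{n-1}2\ln\frac{(n-1)\rho^2}{\Delta}. \tag{20}
$$

On the other hand, $I(\theta';Y\mid\bar\theta)$ is at most the expected relative entropy of the law of $Y$ given $\theta$ with respect to any law that depends only on $\bar\theta$. Choose the law under which all measurements are independent $N(\bar\theta,Q)$ variables. The chain rule for relative entropy gives
$$
I(\theta';Y\mid\bar\theta)\le U_t/(2Q). \tag{21}
$$

Combining (19)–(21), we obtain
$$
U_t\ge(n-1)Q\,\ln\frac{(n-1)\rho^2\,t}{2n^2(U_t+Q)} .
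$$
So either $U_t\ge(n-1)Q\ln t$, or $U_t\ge(n-1)Q(\ln t-\ln\ln t-O(1))$. This proves (18). The last assertion follows from $U_t\le nd\sum_{s<t}J_s$.

*Proof of* (ii). *Step 1. Signaling.* Group the times into pairs $(2s,2s+1)$. Epoch $m$ now consists of the pairs with $e^\tau\le s<e^{2\tau}$, where $\tau=2^m$. We start at a sufficiently large $m$, and all earlier states with $t\ge1$ are zero.

During an epoch, agent $k$ keeps fixed the estimate $\eta^k$ obtained in the previous epoch (initially zero), and sets
$$
x_{2s}^k=\eta^k+u_s^k,\qquad x_{2s+1}^k=\eta^k-u_s^k,\qquad u_s^k\in\{0,\pm\sqrt{150Q/s}\}. \tag{22}
$$
Each $i\in\mathcal O_k$ forms $(y_{2s}^{ik}-y_{2s+1}^{ik})/2$, which is $u_s^k$ plus an $N(0,Q/2)$ noise.

Divide the epoch into $12n$ slots of equal length in $\ln s$. By Lemma 13, in each slot every agent can send one of up to $2^{4n+1}e^{2\tau/n}$ symbols. Each decoding fails with probability at most $Ce^{-17\tau/(4n)}$.

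*Step 2. Computing the sum.* We use a Chinese remainder code [8]. Let $Z_i$ be an integer nearest to $e^{3\tau}\theta_i$ if $|\theta_i|\le\tau$, and let $Z_i=0$ otherwise. For large $\tau$, the sum $Z=\sum_iZ_i$ satisfies $|Z|<e^{4\tau}/2$. By Bertrand's postulate there are distinct primes $p_1,\dots,p_{4n}$ between $e^{2\tau/n}$ and $2^{4n+1}e^{2\tau/n}$.

Fix a root, a spanning tree directed toward it, and a spanning tree directed away from it. Group the slots into $6n$ rounds of two slots. For each $j=1,\dots,4n$, the agents compute $Z$ modulo $p_j$ as follows.

- An agent $i$ at depth $a\ge1$ in the first tree adds $Z_i$ to the residues decoded from its children. It sends the result modulo $p_j$ in the first slot of round $j+n-a$.
- The root forms the total modulo $p_j$ after round $j+n-1$.
- An agent at depth $a\ge0$ in the second tree sends its copy of this total in the second slot of round $j+n+a$.

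Each agent sends at most one symbol per slot, and each symbol is available before its slot begins.

At the end of the epoch, each agent looks for an integer of absolute value less than $e^{4\tau}/2$ that matches more than $3n$ of its $4n$ residues. There is at most one, since two such integers would be congruent modulo a product of $2n$ of the primes, and this product is at least $e^{4\tau}$. The new estimate is this integer divided by $ne^{3\tau}$ and truncated to $[-\tau,\tau]$. If there is no such integer, the new estimate is zero.

*Step 3. The error.* Suppose that $\max_i|\theta_i|\le\tau$ and that fewer than $n$ decodings fail in the whole network during the epoch. Each failure affects only one index $j$, so every agent recovers $Z$. Its new estimate is then within $e^{-3\tau}$ of $\bar\theta$.

There are at most $12n|\mathcal E|$ decodings in the epoch. List them chronologically, ordering those in the same slot arbitrarily. The noise in each one is independent of the symbol sent and of the outcomes of the preceding ones. So the probability that at least $n$ fail is at most
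$$
\binom{12n|\mathcal E|}{n}\big(Ce^{-17\tau/(4n)}\big)^n=O(e^{-17\tau/4}).
$$
Using the Gaussian tails of $\theta$, we find that each new estimate has mean square error at most
$$
e^{-6\tau}+O(\tau^2e^{-17\tau/4})+E\big[(\tau+|\bar\theta|)^2\,\mathbf 1\{\max_i|\theta_i|>\tau\}\big]=o(e^{-4\tau}).
$$
This estimate is used only at times $t\le2e^{4\tau}+1$, so its mean square error there is $o(1/t)$. Now (22) gives $\limsup_ttJ_t\le300Q$.

By the Borel–Cantelli lemma, almost surely the error bound $e^{-3\tau}$ holds in all but finitely many epochs. Since $e^{-3\tau}=o(t^{-1/2})$ at the times when the estimate is used, the almost sure assertion also follows from (22). ∎

## 7. Bayesian agents

We finally apply Theorem 8 to agents who always move to their best current estimate:
$$
x_t^i=E\big[\bar\theta\ \big|\ \theta_i,\ (y_s^{ik})_{s<t,\,k\in\mathcal N_i}\big],\qquad t\ge1. \tag{23}
$$
Without noise, Gaussian agents of this kind aggregate their information in finitely many steps [7, 15]. Vives [21] found the rate $t^{-1/3}$ for a continuum of agents who observe a public noisy signal of their mean action. We show that the same rate holds on every finite strongly connected network with private noises. The first step is a quantitative form of the principle, found in [7], that agreement implies aggregation.

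**Theorem 15.** *Under* (A1) *and* (A2′), *protocol* (23) *satisfies $ct^{-1/3}\le J_t\le Ct^{-1/3}$ for all large $t$.*

*Proof.* By induction, all variables are jointly Gaussian and the protocol is linear. For $t\ge1$ put
$$
r_t^i=\bar\theta-x_t^i,\qquad A_t=\sum_{(k,i)\in\mathcal E}E|x_t^k-x_t^i|^2 .
$$
The sequence $A_t$ is bounded.

Since $r_t^j$ is orthogonal to $\theta_j$,
$$
-\rho^2\,e_j\cdot b_t^i=E[r_t^i\theta_j]=E[(x_t^j-x_t^i)\theta_j].
$$
By (A1), the right-hand side is at most $C\sqrt{A_t}$ in absolute value. Also $E|r_t^i|^2=E[r_t^i\bar\theta]=n^{-1}\sum_jE[r_t^i\theta_j]$. Hence
$$
B_t\le CA_t,\qquad J_t^2\le CA_t. \tag{24}
$$

At time $t+1$, agent $i$ knows $y_t^{ik}-x_t^i=r_t^i-r_t^k+w_t^{ik}$. This variable has bounded variance, and its covariance with $r_t^i$ is
$$
\beta_{ik}=\tfrac12\big(E|x_t^k-x_t^i|^2+E|r_t^i|^2-E|r_t^k|^2\big).
$$
Linear regression on it shows that $E|r_{t+1}^i|^2\le E|r_t^i|^2-c\beta_{ik}^2$.

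Sum $\beta_{ik}$ along a fixed closed walk that uses every edge. The last two terms telescope, so the sum is at least $A_t/2$. Some edge therefore has $\beta_{ik}\ge cA_t$. With (24), this gives
$$
J_t-J_{t+1}\ge cA_t^2\ge c'J_t^4 \tag{25}
$$
for some $c'>0$, and hence $J_t=O(t^{-1/3})$.

By (25) and the Cauchy–Schwarz inequality,
$$
\sum_{t\le s<2t}A_s\le C\sqrt{tJ_t}=O(t^{1/3}).
$$
Summing over dyadic intervals and using (24), we get $F_t=O(t^{1/3})$. Since $B_t\le J_t\to0$, Theorem 8 yields
$$
J_t\ge V_t\ge(K-o(1))/F_t\ge ct^{-1/3}
$$
for all large $t$. ∎

Thus minimizing the current error at every step gives a worse exponent than the best linear protocol. The agents agree too early, and their states then reveal too little.

## 8. Concluding remarks

The trade-off that guides the choice of step size in [11] has a form that holds for every linear protocol. On a fixed strongly connected digraph, it limits the mean square error of exact averaging to order $t^{-1/2}$, with the optimal constant $c_*(G)$. In the Gaussian case, the optimal order over all protocols is $1/t$.

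The protocols in Theorems 10 and 14 use knowledge of the digraph and a common clock. They are designed for asymptotic performance, and their transients may be long. We have not optimized the constant $300$. The exact constant in the nonlinear problem remains open, as does the question of whether the factor $1/d$ in its lower bound can be removed.

## Appendix

*Proof of Lemma 4.* Suppose that $B_t+V_t\le\beta/\sqrt t$ for all large $t$, where $\beta<\sqrt{2K}$. Choose $K'<K$ with $\delta=\sqrt{2K'}-\beta>0$. Since $B_t\to0$, (7) gives $V_tF_t\ge K'$ for large $t$.

The sequence $u_t=F_t/\sqrt t$ is bounded and eventually positive. Since $u/2+K'/u\ge\sqrt{2K'}$ for all $u>0$,
$$
\sqrt t\,B_t\le\beta-\frac{K'}{u_t}\le\frac{u_t}2-\delta .
$$
Therefore, for large $t$,
$$
u_{t+1}=\frac{\sqrt t\,u_t+B_t}{\sqrt{t+1}}\le\frac{(t+\frac12)u_t-\delta}{\sqrt{t(t+1)}}\le u_t+O(t^{-2})-\frac\delta{t+1}.
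$$
Summation gives $u_t\to-\infty$, a contradiction. ∎

*Proof of Lemma 13.* Choose the $M$ sequences independently and uniformly. We have $\sum_{s\in I}s^{-2}\le2e^{-\tau}$. So, by Hoeffding's inequality, a given pair satisfies $\sum_{s\in I}\chi_s\chi_s'/s>1$ with probability at most $\exp(-e^\tau/4)$. For large $\tau$ we have $M^2\exp(-e^\tau/4)<1$, and we can fix a choice in which no pair does so.

Since $\sum_{s\in I}1/s\ge\tau/(12n)-1$, the squared distance between any two of the transmitted signals is
$$
300\sum_{s\in I}\frac{(\chi_s-\chi'_s)^2}{s}\ge600\Big(\frac\tau{12n}-2\Big).
$$
In standard Gaussian noise, a competing signal at distance $D$ is at least as close to the observation as the true one with probability at most $e^{-D^2/8}$. The failure probability is therefore at most
$$
Me^{150}e^{-25\tau/(4n)}\le Ce^{-17\tau/(4n)}. \qquad ∎
$$
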